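# Nonlinear Principal Component Analysis of High Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to remove an unknown nonlinear link between prices and $r$ latent factors, using $n$ observations of one path over a fixed time window. Suppose the spot covariance is nonsingular, and that it and the leverage are continuous Itô semimartingales. Then the path has a canonical linearization, on which a smooth change of coordinates acts as a constant matrix. The linearization recovers the factors up to an affine map when they have no leverage. When they are independent, it is a constant linear mixture of single-factor processes, whatever their leverage. We estimate it at the rate $n^{-1/8}$, which is minimax optimal for every $r\ge2$. If the factor covariance is independent of the factor shocks and has regularity $\alpha\le1/2$, and the link has smoothness $s>2$, we recover the factors at the rate $n^{-\frac{\alpha}{2\alpha+1}\frac{s-2}{s-1}}$, which is optimal for $r\ge6$. Throughout, the link is invertible and time-invariant, and there are no jumps or observation errors.

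KEYWORDS: Itô Semimartingale, High Frequency, Nonlinear Factor Model, Leverage Effect, Principal Components, Minimax Rate.

JEL CODES: C13, C14, C38, C58.

## 1 Introduction

Principal component analysis (PCA) is used in finance to find the few state variables that move a large set of prices. Aït-Sahalia and Xiu (2019) carried it over to continuous time by diagonalizing the spot covariance matrix at each instant. One of their motivations is that derivative prices are nonlinear in the state variables, while Itô's lemma makes such a relationship locally linear. They also note that PCA says little about which economic factors lie behind its components.

Local linearity reveals the span of the factor loadings, but it does not reveal the factors. Suppose $X_t=g(F_t)$, where the link $g$ and the factors $F$ are both unknown. The spot covariance of $X$ is $Dg(F_t)\Sigma_tDg(F_t)^\intercal$, where $\Sigma_t$ is that of $F$. A change in this matrix may come from the loadings or from stochastic volatility, and an eigendecomposition cannot tell which. With one asset, the realized principal component is $X_t-X_0$ regardless of $g$. With several factors there is a further obstacle: over a fixed window, the path visits only a null set of the state space.

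We separate the two sources of variation by means of the leverage effect, the covariation between prices and their spot covariance. It is an old idea that nonlinear pricing creates leverage, see Christie (1982). We use the converse. The leverage array has exactly as many entries as the second derivative of a change of coordinates, and at each instant there is exactly one second derivative that cancels it. Integrating this derivative twice along the path gives a process $Z(X)$, which we call the linearization of $X$. We obtain three results about it.

First, $Z(g(F))=Dg(F_0)Z(F)$. The unknown function therefore collapses to an unknown constant matrix, which is the usual indeterminacy of a linear factor model. If $F$ has no leverage, then $Z(F)=F-F_0$, even though the factors may have stochastic volatilities and correlations. If the factors are independent, each with its own leverage, then each coordinate of $Z(F)$ depends on one factor only. An eigendecomposition then separates these coordinates, provided its eigenvalues are distinct.

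Second, $Z(X)$ can be estimated uniformly in time at the rate $n^{-1/8}$, and no estimator does better in any dimension $r\ge2$. This requires no factor structure, stationarity or Markov property. It requires a nonsingular spot covariance that is, together with the leverage, a continuous Itô semimartingale.

Third, when $\Sigma$ is independent of the factor shocks, we allow rough volatility and obtain a rate that improves with the smoothness of $g$. Its exponent does not depend on the dimension, and it is optimal for $r\ge6$. For $2\le r\le5$ our upper and lower exponents agree only in the limit of infinite smoothness.

The main difficulty in estimation is that local errors are integrated along a rough path, and then compounded through a product of $n$ noncommuting matrices. We use a trapezoidal rule whose left endpoint is estimated from past data and whose right endpoint is estimated from future data. Under independent volatility, its errors are forward and backward martingales. This turns the decomposition of Lyons and Zheng (1988) into an estimator and avoids estimating a third derivative of $g$.

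High frequency PCA has been extended to large linear factor models by Aït-Sahalia and Xiu (2017) and Pelger (2019), and to noisy data by Chen (2018) and Chen, Mykland, and Zhang (2020). Pelger and Xiong (2022) let loadings depend on an observed state, and identify the factors up to a matrix that may vary with that state. Our local leverage estimates are of the type studied by Wang and Mykland (2014) and Kalnina and Xiu (2017).

The closest work on unknown links is Singer and Coifman (2008), who recover independent Itô processes from local covariances; see also Levin (2008) and Peterfreund et al. (2020). These methods treat the local covariance as a metric on the state space, which it is not under unspanned stochastic volatility. The same is true of the reduction to unit diffusion in Aït-Sahalia (2008). Hyvärinen and Morioka (2016), Schell and Oberhauser (2023), and Wang et al. (2026) identify nonlinear mixtures from the law of the process or from several regimes. The single-path consistency theorem of Schell and Oberhauser requires a growing time span. Given a connection, our integration step is the classical stochastic anti-development, see Émery (1989). To our knowledge, the construction of a connection from leverage is new, as are the resulting identification and rate theorems.

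Section 2 constructs the linearization. Section 3 presents the estimators, their rates and the lower bounds, and Section 4 closes with open questions. The appendix contains the proofs.

## 2 The Setup

### 2.1 Notations and Definitions

We write $e_j$ for the $j$th unit vector, $\mathbb I$ for the identity matrix, $[\cdot,\cdot]$ for quadratic covariation and $\circ\,dX$ for a Stratonovich differential. The norm $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm otherwise. For a symmetric bilinear map $G:\mathbb R^r\times\mathbb R^r\to\mathbb R^r$, $G[x]$ denotes the matrix of $y\mapsto G[x,y]$.

The Hölder norm $\|f\|_{C^\beta}$ bounds the derivatives of $f$ of orders $0,\dots,\lceil\beta\rceil-1$, and the Hölder seminorm of order $\beta-\lceil\beta\rceil+1$ of the last of these. Observations occur at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=1/n$. We set $\Delta_iX=X_{t_i}-X_{t_{i-1}}$.

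### 2.2 Dynamics of the Variable

Until Section 3.4 there are as many observed series as factors. Let $X$ be an $r$-dimensional continuous Itô semimartingale on $[0,1]$, with spot covariance $c$. We call $X$ *regular* if $c$ is positive definite, and if $X$, $c$ and the leverage array

$$L_t^{jkl}=\frac{d[c^{jk},X^l]_t}{dt}$$

are continuous Itô semimartingales with locally bounded coefficients. We say that $X$ has *no leverage* if $L=0$. A vector of independent Heston models with positive variances is regular.

### 2.3 Leverage and Convexity

The following algebraic fact is the one behind the formula for Christoffel symbols.

**Lemma 1.** *Let $c$ be positive definite and let $L^{jkl}$ be symmetric in $(j,k)$. There is a unique symmetric bilinear map $\Gamma=\mathcal K(c,L)$ such that*

$$L^{jkl}=\Gamma[ce_k,ce_l]^j+\Gamma[ce_j,ce_l]^k.\tag{1}$$

*It is linear in $L$, smooth in $c$, and given by*

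$$\Gamma[ce_k,ce_l]^j=\tfrac12\left(L^{jkl}+L^{jlk}-L^{klj}\right).\tag{2}$$

We call $\Gamma_t=\mathcal K(c_t,L_t)$ the *convexity* of $X$. If $r=1$, $X=g(F)$ and $F$ has no leverage, then $\Gamma_t=g''(F_t)/g'(F_t)^2$, the ratio of gamma to squared delta.

### 2.4 Linearization at High Frequency

For a regular $X$, define the weights $J$ and the linearization $Z=Z(X)$ by

$$dJ_t=-J_t\Gamma_t[\circ\,dX_t],\qquad dZ_t=J_t\circ dX_t,\qquad J_0=\mathbb I,\quad Z_0=0.\tag{3}$$

The first equation is linear, so its solution is unique and invertible. Like a realized principal component, $Z$ accumulates returns with time-varying weights.

**Theorem 1.** *Let $X$ be regular.*

*(i) $Z(X)$ has no leverage, and $\Gamma$ is the only continuous semimartingale of symmetric bilinear maps for which (3) has this property. If $X$ has no leverage, then $Z(X)=X-X_0$.*

*(ii) If $g$ is $C^4$ with invertible derivative, then $g(X)$ is regular and $Z(g(X))=Dg(X_0)Z(X)$.*

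*(iii) If $c$ is diagonal and $[c^{jj},X^l]=0$ for $j\ne l$, then the $j$th coordinate of $Z(X)$ is $Z(X^j)$. This holds in particular if the coordinates of $X$ are independent.*

Thus if $X=g(F)$ and $F$ has no leverage, then $Z(X)=Dg(F_0)(F-F_0)$. One path identifies the factors up to an affine map. Some restriction on $F$ is needed for this, since $X$ is always a nonlinear factor representation of itself.

Without any restriction on the leverage, (ii) still yields spectral quantities that do not depend on the link. For example, the eigenvalues of $c_0^{-1}J_tc_tJ_t^\intercal$ are the same for $X$ and $g(X)$.

## 3 Estimators and Asymptotic Theory

### 3.1 Assumptions

We consider two classes of models. The first allows general leverage.

**Assumption 1.** *$X$ is regular. The processes $c$, $c^{-1}$ and $L$, and the drift and diffusion coefficients of $X$, $c$ and $L$, are bounded by $K$.*

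The second is a nonlinear factor model whose volatility need not be a semimartingale. Let $0<\alpha\le1/2$ and $s>2$.

**Assumption 2.** *$X_t=g(F_t)$, where $F_t=\int_0^tb_udu+\int_0^t\sigma_udW_u$ and $W$ is an $r$-dimensional $(\mathcal F_t)$-Brownian motion. The drift is progressively measurable and bounded by $K$. The map $g$ and the whole path of $\sigma$ are $\mathcal F_0$-measurable, hence independent of $W$. The matrix $\Sigma=\sigma\sigma^\intercal$ has eigenvalues in $[K^{-1},K]$, and*

$$\|\Sigma_t-\Sigma_u\|_{L^p}\le Kp|t-u|^\alpha\quad\text{for all }p\ge1.$$

*Finally, $g$ is a bijection of $\mathbb R^r$ with*

$$\|g(x)-g(y)\|\ge K^{-1}\|x-y\|,\qquad\|Dg\|_{C^{s-1}}\le K.\tag{4}$$

Under Assumption 2 we put $B_t=Dg(F_t)$ and define

$$\Gamma_t[B_tx,B_ty]=D^2g(F_t)[x,y],\qquad J_t=B_0B_t^{-1},\qquad Z_t=B_0F_t.\tag{5}$$

These definitions agree with Section 2 when $F$ is regular and $g$ is $C^4$.

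### 3.2 Realized Convexity

The tuning parameters are

$$k_n=\lceil n^{2\alpha/(2\alpha+1)}\rceil,\quad\tau=k_n\Delta_n,\quad h=\tau^{\alpha/(s-1)},\quad q=\lceil s\rceil-3.$$

We also set

$$\rho_n=h^{s-2}\asymp n^{-\frac{\alpha}{2\alpha+1}\frac{s-2}{s-1}},\qquad T_0=\min(h,\rho_n)^2.$$

Under Assumption 1 we use $(\alpha,s)=(1/2,3)$, so that $q=0$ and $\rho_n=h\asymp n^{-1/8}$.

Divide the sample into cells $[u_m,u_m+3\tau]$, with $u_m=3m\tau$. Let $\hat c_m^-$ and $\hat c_m^+$ be the sums of $\tau^{-1}(\Delta_iX)(\Delta_iX)^\intercal$ over the first and last thirds of cell $m$. Define

$$\hat L_m=\frac1\tau(\hat c_m^+-\hat c_m^-)\otimes(X_{u_m+2\tau}-X_{u_m+\tau}),\qquad Y_m=\mathcal K(\hat c_m^-,\hat L_m).$$

For each $i$, we regress $Y_m$ by least squares on the polynomials of degree at most $q$ in $X_{u_m}$, in two ways:

- $\hat\Gamma_i^-$ is the fitted value at $X_{t_{i-1}}$, using the cells contained in $[t_{i-1}-h^2,t_{i-1}]$. It is set to zero if $t_{i-1}<T_0$.
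- $\hat\Gamma_i^+$ is the fitted value at $X_{t_i}$, using the cells contained in $[t_i,t_i+h^2]$. It is set to zero if $1-t_i<T_0$.

### 3.3 Realized Linearization

Put $A_i^\pm=\frac12\hat\Gamma_i^\pm[\Delta_iX]$. Starting from $\hat J_0=\mathbb I$ and $\hat Z_0=0$, compute

$$\hat J_i=\hat J_{i-1}(\mathbb I-A_i^-)(\mathbb I+A_i^+)^{-1},\qquad\hat Z_i=\hat Z_{i-1}+\hat J_{i-1}(\mathbb I-A_i^-)\Delta_iX.\tag{6}$$

If a matrix to be inverted at any stage is singular, the output is set to zero.

**Theorem 2.** *Under either Assumption 1 or Assumption 2,*

$$\max_{0\le i\le n}\left(\|\hat Z_i-Z_{t_i}\|+\|\hat J_i-J_{t_i}\|\right)=O_p(\rho_n),$$

*uniformly over the models that satisfy the assumption. With $(\alpha,s)=(1/2,3)$, the bound $O_p(n^{-1/8})$ also holds for each fixed regular $X$.*

Under Assumption 2, the theorem recovers both the factors and the nonlinear loadings $B_t=J_t^{-1}B_0$, up to the single matrix $B_0$.

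### 3.4 Realized Nonlinear Components

Once the link has been removed, linear methods apply. We use identification through heteroskedasticity, as in Rigobon (2003). Let

$$\hat C_t=\sum_{0<t_i\le t}(\hat Z_i-\hat Z_{i-1})(\hat Z_i-\hat Z_{i-1})^\intercal,$$

and let $\hat v_1,\dots,\hat v_r$ be the eigenvectors of $\hat C_1^{-1}\hat C_{1/2}$, normalized by $\hat v_j^\intercal\hat C_1\hat v_j=1$.

**Corollary 1.** *Let $X=g(F)$, where $g$ is as in Theorem 1(ii) and $F$ is regular and satisfies the condition of Theorem 1(iii). Write $\zeta^j=Z(F^j)$, and suppose the ratios $[\zeta^j,\zeta^j]_{1/2}/[\zeta^j,\zeta^j]_1$ are almost surely distinct. With $(\alpha,s)=(1/2,3)$, up to signs and order,*

$$\max_i\left|\hat v_j^\intercal\hat Z_i-\zeta^j_{t_i}/[\zeta^j,\zeta^j]_1^{1/2}\right|=O_p(n^{-1/8}).$$

Each limit is an integral of a positive weight against a single factor. The factors may have stochastic volatility and leverage of their own.

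When there are $d>r$ series, with $r$ known, ordinary PCA supplies local coordinates. Fix $\delta>0$ and a finite $1/8$-net of the $d\times r$ matrices with orthonormal columns. Let $N\ge2$ be the smallest integer such that the observations have diameter at most $\delta$ on each $I_l=[(l-1)/N,(l+1)/N]$, $1\le l<N$.

On $I_l$, round the leading $r$ eigenvectors of the realized covariance matrix to an element $O_l$ of the net. Apply (6) to $O_l^\intercal X$, with time rescaled to $[0,1]$. Join consecutive outputs by affine least squares on their overlap, and call the result $\hat Z$.

For an $\mathbb R^r$-valued estimator, we measure the error up to affine maps by

$$\mathcal D(\hat Z,Z)=\inf_{H\in\mathbb R^{r\times r},\,a\in\mathbb R^r}\ \max_i\|H\hat Z_i+a-Z_{t_i}\|.$$

**Proposition 1.** *Let $X=g(F)$, where $g:\mathbb R^r\to\mathbb R^d$ is deterministic and satisfies (4), and $d$ is fixed. Let $\delta$ be small enough in terms of $K$, $r$ and $d$.*

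*(i) If $F$ is as in Assumption 2, then $\mathcal D(\hat Z,F)=O_p(\rho_n)$.*

*(ii) If $F$ satisfies Assumption 1 and $g$ has bounded continuous derivatives of orders one to four, then $\mathcal D(\hat Z,Z(F))=O_p(n^{-1/8})$.*

### 3.5 Optimality

The lower bounds hold for the weak loss $\mathcal D$, and so also for the loss of Theorem 2.

**Theorem 3.** *Consider any of the following cases:*

*(i) Assumption 1, $r\ge2$, and $\varrho_n=n^{-1/8}$;*

*(ii) Assumption 2, $r\ge6$, and $\varrho_n=\rho_n$;*

*(iii) Assumption 2, $r\ge2$, and $\varrho_n=n^{-\alpha/(2\alpha+1)}$.*

*If $K$ is large enough, there is $\kappa>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat Z}\ \sup_{\mathbb P}\ \mathbb P\left(\mathcal D(\hat Z,Z)\ge\kappa\varrho_n\right)\ge\frac13.$$

*The infimum is over all estimators, and the supremum is over the models that satisfy the assumption.*

Cases (i) and (ii) show that (6) is minimax rate optimal. Letting $s\downarrow2$ in (ii) shows that, for $r\ge6$, a bound on the two derivatives used by Itô's lemma does not guarantee any polynomial rate. Case (iii) shows that the exponent approached as $s\to\infty$ cannot be exceeded for any $r\ge2$.

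## 4 Conclusions

Leverage makes it possible to reduce a nonlinear factor model to a linear one along a single path, without stationarity and with unknown stochastic covariances. We have constructed this reduction and found its optimal rate of estimation, for general leverage when $r\ge2$ and for independent volatility when $r\ge6$.

We have not determined the exact rate under Assumption 2 for $r\le5$. In low dimensions the path crosses itself, which may carry additional information. We also give no central limit theorem and no data-driven choice of $(\alpha,s)$. Jumps, microstructure noise and additive idiosyncratic terms are outside our model.

## Appendix A Mathematical Proofs

We abbreviate $\Delta_n$ and $\rho_n$ to $\Delta$ and $\rho$. The constant $C$ may change from line to line. We write $x=\mathcal O(a)$ if, for each $p<\infty$, $\|x\|_{L^p}\le C_pa$ for all large $n$, uniformly in the indices and the model. Such bounds multiply, by Hölder's inequality. A maximum of $O(n)$ terms that are $\mathcal O(a)$ is $O_p(an^\epsilon)$ for every $\epsilon>0$.

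With $\nu=\min(1,s-2)$, the tuning parameters satisfy

$$k_n^{-1/2}\asymp\tau^\alpha=\rho h,\qquad\Delta^{\nu/2}\le\tau^{\nu/2}\le\rho,\qquad\tau=o(T_0).$$

### Appendix A.1 Proof of Lemma 1

Put $G^{jkl}=\Gamma[ce_k,ce_l]^j$. This array is symmetric in $(k,l)$ and determines $\Gamma$. Equation (1) reads $L^{jkl}=G^{jkl}+G^{kjl}$, and substituting it into the right side of (2) gives $G^{jkl}$. Conversely, the right side of (2) is symmetric in $(k,l)$ and satisfies (1). ∎

### Appendix A.2 Proof of Theorem 1

Write $dA\equiv dA'$ if $[A-A',X]=0$. The relation is unchanged if $X$ is replaced by $Z$ or $g(X)$, whose martingale parts are integrals of invertible matrices against that of $X$. By Lemma 1, $\Gamma$ is characterized by

$$dc\equiv\Gamma[dX]c+c\,\Gamma[dX]^\intercal.$$

(i) Use a symmetric $G$ in place of $\Gamma$ in (3). The spot covariance of $Z$ is $JcJ^\intercal$, and

$$d(JcJ^\intercal)\equiv J\left(dc-G[dX]c-c\,G[dX]^\intercal\right)J^\intercal.$$

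This is $\equiv0$ exactly when $G=\Gamma$. If $L=0$, then $\Gamma=0$ and $J=\mathbb I$.

(ii) Let $\tilde X=g(X)$, $B=Dg(X)$ and $\tilde c=BcB^\intercal$. Define

$$\tilde\Gamma[Bx,By]=D^2g(X)[x,y]+B\Gamma[x,y].$$

This is symmetric and is a continuous Itô semimartingale. Itô's formula gives $d\tilde c\equiv\tilde\Gamma[d\tilde X]\tilde c+\tilde c\,\tilde\Gamma[d\tilde X]^\intercal$. So $\tilde X$ is regular, with convexity $\tilde\Gamma$. For $\tilde J=B_0JB^{-1}$, the Stratonovich chain rule gives

$$d\tilde J=-\tilde J\left(B\Gamma[\circ\,dX]+D^2g(X)[\circ\,dX]\right)B^{-1}=-\tilde J\tilde\Gamma[\circ\,d\tilde X].$$

Hence $Z(\tilde X)=\int\tilde J\circ d\tilde X=B_0Z(X)$.

(iii) Only the entries $L^{jjj}$ can be nonzero. By uniqueness, $\Gamma[x,y]^j=L^{jjj}x_jy_j/(2(c^{jj})^2)$. So $J$ is diagonal and (3) splits into $r$ scalar systems. ∎

### Appendix A.3 Proof of Theorem 2

We begin with two reductions. Under Assumption 2, Girsanov's theorem gives a measure $\mathbb Q$ under which $b=0$, with $\mathbb Q=\mathbb P$ on $\mathcal F_0$ and $\mathbb P(A)\le C\mathbb Q(A)^{1/2}$. We may therefore take $b=0$. Given $\mathcal F_0$, $F$ is then Gaussian with independent increments. In this case we define $L_t$ from $(c_t,\Gamma_t)$ by (1).

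Under either assumption, $c_t-c_u=\mathcal O(|t-u|^\alpha)$, and Burkholder's inequality gives

$$\hat c_m^\pm=c_{u_m}+\mathcal O(\tau^\alpha).\tag{A.1}$$

In the first argument of $\mathcal K$, clip the eigenvalues of $\hat c_m^-$ to $[C^{-1},C]$ for a large $C$. This preserves (A.1). With probability tending to one it changes no $Y_m$, so we work with the clipped version.

**Lemma 2.** *$Y_m=\Gamma_{u_m}+\varepsilon_m+\mu_m$, where $\varepsilon_m$ is $\mathcal F_{u_{m+1}}$-measurable and*

$$\mathrm E(\varepsilon_m|\mathcal F_{u_m})=0,\qquad\varepsilon_m=\mathcal O(\tau^{\alpha-1/2}),\qquad\mu_m=\mathcal O(\tau^\alpha+\tau^{\nu/2}).$$

*Proof.* Put $u=u_m$, $v=u+\tau$ and $w=u+2\tau$. Let $\varepsilon_m=Y_m-\mathrm E(Y_m|\mathcal F_u)$. Its bound follows from (A.1). Since $\hat c_m^-$ is $\mathcal F_v$-measurable and $\mathcal K$ is linear in $L$, it remains to show that

$$\mathrm E(\hat L_m|\mathcal F_v)=L_u+\mathcal O(\tau^\alpha+\tau^{\nu/2}).\tag{A.2}$$

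On the left, $\hat c_m^+$ may be replaced by $\mathrm E(\hat c_m^+|\mathcal F_w)$. Because $\mathrm E(X_w-X_v|\mathcal F_v)=\mathcal O(\tau)$, we may also replace $\hat c_m^-$ by any $\mathcal F_v$-measurable matrix equal to $c_u+\mathcal O(\tau^\alpha)$.

Under Assumption 1, $\mathrm E(\hat c_m^+|\mathcal F_w)=c_w+\mathcal O(\tau+\Delta^{1/2})$, and $\Delta^{1/2}\asymp\tau$. Replace $\hat c_m^-$ by $c_v$. Integration by parts gives

$$\mathrm E\left((c_w-c_v)\otimes(X_w-X_v)|\mathcal F_v\right)=\tau L_u+\mathcal O(\tau^{3/2}),$$

which proves (A.2).

Under Assumption 2, $\mathrm E(\hat c_m^+|\mathcal F_w)=\Phi(F_w)$, where

$$\Phi(x)=\frac1\tau\sum_{w<t_i\le w+\tau}\mathrm E\left(g_i(x)g_i(x)^\intercal|\mathcal F_0\right),\qquad g_i(x)=g(x+F_{t_i}-F_w)-g(x+F_{t_{i-1}}-F_w).$$

Let $\zeta=\sup_{w\le t\le w+\tau}\|F_t-F_w\|$. Uniformly in $x$ and in unit vectors $y$,

$$g_i(x)=Dg(x)\Delta_iF+O(\zeta\|\Delta_iF\|),\qquad Dg_i(x)y=D^2g(x)[y]\Delta_iF+O(\zeta^\nu\|\Delta_iF\|).$$

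With $\bar\Sigma$ the average of $\Sigma$ over $[w,w+\tau]$, it follows that $\Phi(F_v)=c_u+\mathcal O(\tau^\alpha)$ and

$$D\Phi(x)[y]=D^2g(x)[y]\bar\Sigma Dg(x)^\intercal+Dg(x)\bar\Sigma D^2g(x)[y]^\intercal+O(\tau^{\nu/2}).$$

Replace $\hat c_m^-$ by $\Phi(F_v)$, and put $\xi=B_v(F_w-F_v)$. Then $X_w-X_v=\xi+\mathcal O(\tau)$, and by (5),

$$\Phi(F_w)-\Phi(F_v)=\Gamma_v[\xi]c_v+c_v\Gamma_v[\xi]^\intercal+\mathcal O\left(\tau^{1/2}(\tau^\alpha+\tau^{\nu/2})\right).$$

Since $\mathrm E(\xi\xi^\intercal|\mathcal F_v)=\tau c_v+\mathcal O(\tau^{1+\alpha})$, (A.2) follows from (1). ∎

Let $d_i=\min(t_{i-1},1-t_i)$. Put $\lambda_i=1$ if $d_i<T_0$, and $\lambda_i=\rho\max(1,h/\sqrt{d_i})$ otherwise. Then $\rho\le\lambda_i\le1$. Since $T_0\le\rho^2$ and $h\log n\to0$,

$$\Delta\sum_i\lambda_i^2\le C\rho^2,\qquad\Delta\sum_i\lambda_it_i^{-1/2}\le C\rho.\tag{A.3}$$

**Lemma 3.** *The errors $\delta_i^-=\hat\Gamma_i^--\Gamma_{t_{i-1}}$ and $\delta_i^+=\hat\Gamma_i^+-\Gamma_{t_i}$ are $\mathcal O(\lambda_i)$.*

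*Proof.* This is clear when the estimator is set to zero. Otherwise, label its cells $1,\dots,M$ and put $T=3M\tau$. Note that $M\to\infty$. Let $z_m=(X_{u_m}-X_{u_1})/\sqrt T$, and let $z$ be the evaluation point on the same scale. Let $v(\cdot)$ be the vector of monomials of degree at most $q$, and $\mathbf G=M^{-1}\sum_mv(z_m)v(z_m)^\intercal$.

Under Assumption 2, $\Gamma_t$ is a function of $X_t$ with bounded $C^{s-2}$ norm. Let $P$ be its Taylor polynomial of degree $q$ at the evaluation point. Under Assumption 1, let $P$ be the value being estimated. In both cases $\Gamma_{u_m}-P(X_{u_m})=\mathcal O(\rho)$, and the error equals

$$v(z)^\intercal\mathbf G^{-1}\frac1M\sum_mv(z_m)\left(\varepsilon_m+\mu_m+\Gamma_{u_m}-P(X_{u_m})\right).$$

The terms $v(z_m)\varepsilon_m$ are martingale differences. By Lemma 2, the error is therefore $\mathcal O(\rho+\tau^\alpha/\sqrt T)=\mathcal O(\lambda_i)$, provided that $\mathbf G^{-1}=\mathcal O(1)$.

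This is trivial if $q=0$, so let $q\ge1$, in which case Assumption 2 holds. The inequality of Brudnyi and Ganzburg (1973) states that $\sup_{\mathcal B}|p|\le(4r|\mathcal B|/|E|)^q\sup_E|p|$, for a polynomial $p$ of degree at most $q$, a convex body $\mathcal B$ and a measurable $E\subset\mathcal B$. So if $p$ has a unit coefficient vector and $R\ge1$, the set $\{\|x\|\le R:|p(x)|\le\epsilon\}$ has volume at most $CR^r\epsilon^{1/q}$.

Take $R=\epsilon^{-1/(2qr)}$. The event $\max_m\|z_m\|>R$ has probability smaller than any power of $\epsilon$. Off this event, if $\mathbf G$ has an eigenvalue below $\epsilon^2$, then $M^{-1}\sum_mp(z_m)^2\le C\epsilon^2$ for some $p$ in a fixed $\epsilon^2$-net of the unit sphere.

Fix $l$, and consider the $\lfloor M/l\rfloor$ disjoint arithmetic progressions of indices with length $l$ and step $\lfloor M/l\rfloor$. Along at least half of them, $|p(z_m)|\le C_l\epsilon$ throughout. Along a progression, each $z_m$ after the first has a conditional density bounded by $C_l$, because $g$ is bi-Lipschitz. By Markov's inequality, the probability for a given $p$ is at most

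$$C_l(R^r\epsilon^{1/q})^{l-1}=C_l\epsilon^{(l-1)/(2q)}.$$

The size of the net is a fixed power of $1/\epsilon$, and $l$ is arbitrary. Hence $\mathbf G^{-1}=\mathcal O(1)$. ∎

The next lemma is a borderline form of the dyadic argument for almost multiplicative functionals, see Lyons (1998).

**Lemma 4.** *Let $x_1,\dots,x_{2^N}$ be square matrices, $N\ge1$. Put $S_I=\sum_{i\in I}x_i$ and $Q=\sum_I\|S_I\|^2$, where $I$ runs over the dyadic intervals of indices. If $NQ$ is below a small absolute constant, then*

$$\max_m\left\|(\mathbb I+x_1)\cdots(\mathbb I+x_m)-\mathbb I-S_{[1,m]}\right\|\le CNQ.$$

*Proof.* Let $R_I=\prod_{i\in I}(\mathbb I+x_i)-\mathbb I-S_I$. If $I_1,I_2$ are the halves of $I$, then $R_I=R_{I_1}+R_{I_2}+(S_{I_1}+R_{I_1})(S_{I_2}+R_{I_2})$. Therefore

$$\|R_I\|\le\sum_{j=1,2}\left(\|R_{I_j}\|+\|R_{I_j}\|^2+\|S_{I_j}\|^2\right).$$

By induction on $l$, a dyadic interval of length $2^l$ satisfies

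$$\|R_I\|\le(1+1/N)^l\sum_{I'\subsetneq I}\|S_{I'}\|^2\le3Q\le1/N.$$

Now split $[1,m]$ into at most $N$ disjoint dyadic intervals. Over these, $\sum\|R_I\|\le3Q$ and $\sum\|S_I\|\le\sqrt{NQ}$. Expanding the product of the factors $\mathbb I+S_I+R_I$ gives the claim. ∎

We now prove the theorem in five steps. A subscript $i$ on $J$, $Z$, $\Gamma$, $F$ or $B$ refers to time $t_i$.

**1) Admissible arrays.** For an interval of indices $I$, put

$$\omega(I)=\Delta\sum_{i\in I}\left(\lambda_i^2+\rho\lambda_it_i^{-1/2}\right).$$

This is additive, with total mass at most $C\rho^2$ by (A.3). Call $(x_i)$ *admissible* if $\sum_{i\in I}x_i=\mathcal O(\omega(I)^{1/2})$ for all $I$.

By Burkholder's inequality, forward or backward martingale differences that are $\mathcal O(\lambda_i\sqrt\Delta)$ are admissible. By (A.3), so is any array that is $\mathcal O(\lambda_i\Delta t_i^{-1/2})$. In particular, $H_i\Delta_iX$ is admissible whenever $H_i$ is $\mathcal F_{t_{i-1}}$-measurable and $\mathcal O(\lambda_i)$.

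Under Assumption 2, let $\mathcal G_t=\mathcal F_0\vee\sigma(F_u:u\ge t)$. In reversed time, $F$ is a Gaussian bridge to zero. It is a semimartingale for $(\mathcal G_t)$, with the same quadratic variation and with drift

$$-\Sigma_t\left(\int_0^t\Sigma_udu\right)^{-1}F_t=\mathcal O(t^{-1/2}).$$

Thus $\mathrm E(\Delta_iX|\mathcal G_{t_i})=\mathcal O(\Delta t_i^{-1/2})$. So $H_i\Delta_iX$ is also admissible whenever $H_i$ is $\mathcal G_{t_i}$-measurable and $\mathcal O(\lambda_i)$.

**2) Discretization errors.** Under either assumption, $J$, $J^{-1}$ and $Z$ are $\mathcal O(1)$ and have increments $\mathcal O(\sqrt\Delta)$. Under Assumption 1, this is because (3) is linear with bounded Itô coefficients. Put

$$G_t[x]=J_t\Gamma_t[x],\qquad V_i=J_i^{-1}(\mathbb I,-Z_i),\qquad R_i=-\Delta_iJ-\tfrac12(G_{i-1}+G_i)[\Delta_iX].$$

Here $V_i$ is an $r\times(r+1)$ matrix. We claim that $R_iV_i$ is admissible, and that

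$$R_i=\mathcal O(\rho\sqrt\Delta),\qquad\Delta_iZ=J_{i-1}\Delta_iX-\tfrac12G_{i-1}[\Delta_iX]\Delta_iX+\mathcal O(\rho\Delta).\tag{A.4}$$

Under Assumption 1, $G$ is an Itô semimartingale with $\mathcal O(1)$ coefficients. Iterating (3) and using the symmetry of $\Gamma$ gives the expansion of $\Delta_iZ$, with remainder $\mathcal O(\Delta^{3/2})$. Integration by parts gives the Itô integrals

$$2R_i=\int_{t_{i-1}}^{t_i}(G_t-G_{i-1})[dX_t]-\int_{t_{i-1}}^{t_i}dG_t[X_t-X_{t_{i-1}}].$$

So $R_i$ is a martingale difference of size $\mathcal O(\Delta)$, plus $\mathcal O(\Delta^{3/2})$. Replacing $V_i$ by $V_{i-1}$ proves the claim.

Under Assumption 2, the expansion of $\Delta_iZ$ is Taylor's formula for $B_0g^{-1}$, with remainder $\mathcal O(\Delta^{1+\nu/2})$. Write $J_t=\psi(F_t)$, where $\psi=B_0(Dg)^{-1}$. Then $-G_t[x]=D\psi(F_t)[B_t^{-1}x]$, and $D\psi$ is bounded and $\nu$-Hölder.

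The quadratic terms in the expansions of $B_{i-1}^{-1}\Delta_iX$ and $B_i^{-1}\Delta_iX$ have opposite signs. They cancel up to $\mathcal O(\Delta^{1+\nu/2})$, so

$$R_i=-\Delta_i\psi(F)+\tfrac12\left(D\psi(F_{i-1})+D\psi(F_i)\right)[\Delta_iF]+\mathcal O(\rho\Delta).$$

An increment of $\psi(F)$ is the average of the forward and backward Itô integrals of $D\psi(F)$. This is the Lyons–Zheng decomposition. For smooth $\psi$ it follows by combining the forward and backward Itô formulas, and it extends to our $\psi$ by uniform approximation of $D\psi$. Hence

$$-2R_i=\int_{t_{i-1}}^{t_i}\left(D\psi(F_t)-D\psi(F_{i-1})\right)[dF_t]+\int_{t_{i-1}}^{t_i}\left(D\psi(F_t)-D\psi(F_i)\right)[\overleftarrow{d}F_t]+\mathcal O(\rho\Delta).$$

Both integrands are $\mathcal O(\rho)$. Multiply the first integral by $V_{i-1}$, at a cost of $\mathcal O(\rho\Delta)$, and the second by $V_i$, which is $\mathcal G_{t_i}$-measurable. Step 1 then proves the claim.

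**3) Estimation errors.** Let

$$D_i=J_{i-1}(\mathbb I-A_i^-)-J_i(\mathbb I+A_i^+)=R_i-\tfrac12J_{i-1}\delta_i^-[\Delta_iX]-\tfrac12J_i\delta_i^+[\Delta_iX].$$

Then $D_i=\mathcal O(\lambda_i\sqrt\Delta)$. We show that $D_iV_i$ is admissible.

The term in $R_i$ was treated in Step 2. For the term in $\delta_i^-$, replace $V_i$ by $V_{i-1}$ and use Step 1 and Lemma 3. Under Assumption 2, $J_i$, $V_i$ and $\delta_i^+$ are $\mathcal G_{t_i}$-measurable, so Step 1 covers the last term too.

Under Assumption 1, write the last term as $-\frac12\xi_i\delta_i^+$, where $\xi_i$ is the linear map $H\mapsto J_iH[\Delta_iX]V_i$. This map is $\mathcal F_{t_i}$-measurable. It is a martingale difference of size $\mathcal O(\sqrt\Delta)$, plus $\mathcal O(\Delta)$.

If $\hat\Gamma_i^+$ is set to zero, then $\lambda_i=1$ and $\delta_i^+=-\Gamma_{i-1}+\mathcal O(\sqrt\Delta)$, so Step 1 applies. For the other $i$, the estimator averages over a set $\mathcal W_i$ of $M_i\asymp h^2/\tau$ cells, and

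$$\delta_i^+=\frac1{M_i}\sum_{m\in\mathcal W_i}(\varepsilon_m+\mu_m)+\int_{t_i}^{t_i+h^2}w_i(t)d\Gamma_t,$$

with deterministic weights $0\le w_i\le1$. For an interval $I$ of such indices with duration $\ell=|I|\Delta$, exchange the order of summation:

$$\sum_{i\in I}\xi_i\delta_i^+=\frac\tau{h^2}\sum_m\Xi_m(\varepsilon_m+\mu_m)+\int\Xi(t)d\Gamma_t.$$

Here $\Xi_m$ is $\mathcal F_{u_m}$-measurable and $\Xi(t)$ is adapted. Both are sums of the $\xi_i$ with bounded deterministic weights, and both are $\mathcal O((\ell\wedge h^2)^{1/2})$. They vanish outside a period of length $C(\ell\vee h^2)$.

By Lemma 2, $\varepsilon_m=\mathcal O(1)$ and $\mu_m=\mathcal O(\sqrt\tau)$. Apply Burkholder's inequality to the terms in $\varepsilon_m$ and the triangle inequality to those in $\mu_m$. Each contributes $\mathcal O(\sqrt{\ell\tau}/h)$. The integral contributes $\mathcal O(h\sqrt\ell)$. All three are $\mathcal O(\rho\sqrt\ell)$, as required.

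**4) Compounding.** With probability tending to one, $\max_i\|A_i^+\|\le1/2$. Put $E_i=\hat J_iJ_i^{-1}$ and $a_i=\hat Z_i-E_iZ_i$. On this event, (6) gives

$$\begin{pmatrix}E_i&a_i\\0&1\end{pmatrix}=\begin{pmatrix}E_{i-1}&a_{i-1}\\0&1\end{pmatrix}(\mathbb I+x_i),\qquad x_i=\begin{pmatrix}y_i&f_i\\0&0\end{pmatrix},$$

where

$$y_i=D_i(\mathbb I+A_i^+)^{-1}J_i^{-1},\qquad f_i=J_{i-1}(\mathbb I-A_i^-)\Delta_iX-\Delta_iZ-y_iZ_i.$$

When $\|A_i^+\|>1/2$, define $y_i$ with $\mathbb I$ in place of $(\mathbb I+A_i^+)^{-1}$.

By (A.4) and Lemma 3, $(y_i,f_i)=D_iV_i+\mathcal O(\lambda_i\Delta)$. So $(x_i)$ is admissible, and $\mathrm E\|S_I\|^4\le C\omega(I)^2$ for every interval $I$. For additive $\omega$, such a bound implies

$$\mathbb P\left(\max_m\|S_{[1,m]}\|\ge x\right)\le C\omega([1,n])^2/x^4,$$

by Billingsley (1999, Theorem 10.2). Hence the partial sums are uniformly $O_p(\rho)$.

Pad $(x_i)$ with zeros and apply Lemma 4. Since $\mathrm EQ\le C\rho^2\log n$ and $\rho\log^2n\to0$, we obtain

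$$\max_i\left(\|E_i-\mathbb I\|+\|a_i\|\right)=O_p(\rho).$$

As $J$ and $Z$ are uniformly $O_p(1)$, this proves the uniform statement.

**5) Localization.** For a regular $X$, write $dX=b\,dt+c^{1/2}dW$ and $dc=\sum_l\beta^ldW^l+dN$, with $[N,X]=0$. Each $\beta^l$ is a continuous Itô semimartingale. Restrict to bounded initial values, and stop $\int b\,dt$, $\beta$ and $N$ at a localizing time.

Pass the resulting $c$ through a smooth map with bounded derivatives, which takes values in a compact set of positive definite matrices and is the identity on a large compact set. Rebuilding $X$ gives a process that satisfies Assumption 1 for some $K$. It equals $X$ with probability arbitrarily close to one. ∎

### Appendix A.4 Proof of Corollary 1

By (6) and Theorem 2, $\hat Z_i-\hat Z_{i-1}=(J_{t_{i-1}}+O_p(n^{-1/8}))\Delta_iX$ uniformly in $i$. Therefore $\hat C_t=[Z,Z]_t+O_p(n^{-1/8})$.

By Theorem 1, $Z=B_0(\zeta^1,\dots,\zeta^r)^\intercal$ with $B_0=Dg(F_0)$, and the $\zeta^j$ have zero covariation with one another. The limit of $\hat C_1^{-1}\hat C_{1/2}$ thus has the stated ratios as eigenvalues. Its normalized eigenvectors are $\pm(B_0^\intercal)^{-1}e_j/[\zeta^j,\zeta^j]_1^{1/2}$. Eigenvectors of simple eigenvalues are locally smooth functions of the matrix, and the result follows. ∎

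### Appendix A.5 Proof of Proposition 1

By continuity, $N=O_p(1)$. It therefore suffices to consider finitely many values of $(N,l,O_l)$.

Let $a$ be the first sampling time in $I_l$. By (4), $\|F_{t_i}-F_a\|\le K\delta$ on $I_l$, so $\Delta_iX=(Dg(F_a)+O(\delta))\Delta_iF$. The realized covariance of $F$ on $I_l$ has condition number at most $2K^2$, with probability tending to one. For small $\delta$, the leading eigenspace for $X$ is then close to the range of $Dg(F_a)$. In particular, the singular values of $O_l^\intercal Dg(F_a)$ are at least $1/(2K)$.

For a fixed element $O$ of the net, the latter event is $\mathcal F_a$-measurable. On it, multiply the nonlinear part of $x\mapsto O^\intercal g(F_a+x)$ by a smooth cutoff, equal to one for $\|x\|\le K\delta$ and to zero for $\|x\|\ge2K\delta$. The resulting map $f$ has derivative within $C\delta$ of $O^\intercal Dg(F_a)$. So it is a bi-Lipschitz bijection of $\mathbb R^r$, as smooth as $g$. Off the event, let $f$ be the identity.

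Theorem 2 applies to $f(F-F_a)$, which agrees with $O^\intercal X$ at the sampling times in $I_l$ when $N$ and $O$ are selected. Restarting (3) at $a$ gives $J_a^{-1}(Z-Z_a)$. By (5) or Theorem 1(ii), the output on $I_l$ is therefore within $O_p(\rho)$ of an affine image of the target. The matrix of this map and its inverse are $O_p(1)$.

On each overlap, the sample covariance of the target has a positive definite limit, because no nonzero linear combination of its coordinates is constant there. Least squares therefore recovers each connecting affine map with error $O_p(\rho)$. Composing finitely many of them completes the proof. ∎

### Appendix A.6 Proof of Theorem 3

We construct two explanations of the same data that are almost equally likely and have different linearizations. We round $h$ to a power of two, which affects only constants.

**1) The experiment.** Let $U$ be a Brownian motion in $\mathbb R^{r-1}$ and $W$ a scalar Brownian motion. Let $\Lambda_{lj}$ be the hat function of height $1/2$ on $[j2^{-l},(j+1)2^{-l}]$. With standard normal vectors $\eta,\eta_{lj}\in\mathbb R^{r-1}$, put

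$$\theta_t=\eta t+\sum_{l\ge0}\sum_{0\le j<2^l}2^{-l\alpha}\eta_{lj}\Lambda_{lj}(t).$$

All these ingredients are independent. Then $\|\theta_t-\theta_u\|_{L^p}\le C\sqrt p|t-u|^\alpha$, and $\theta$ is a Brownian motion if $\alpha=1/2$. Define

$$F_t=\left(U_t,\ \int_0^t\theta_u^\intercal dU_u+W_t\right),\qquad X_t=F_t+Q_te_r.$$

In cases (ii) and (iii), $Q_t=\phi(U_t)$ for an independent random function $\phi$ with $\|\phi\|_{C^s}\le C$. The link $g(x,y)=(x,y+\phi(x))$ satisfies (4), and $\mathcal D(\hat Z,F)\le K\mathcal D(\hat Z,Z)$.

In case (i), $\alpha=1/2$ and

$$Q_t=\frac12\int_0^t(U_t^1-U_v^1)^2d\gamma_v,$$

where $\gamma$ is another independent Brownian motion. Given $U$, this is a Wiener integral. With $\beta=\int\gamma\,dU^1$, we have $dQ=\beta\circ dU^1$. Hence

$$dX^r=(\theta+\beta e_1)^\intercal dU+\tfrac12\gamma\,dt+dW.$$

Lemma 1 gives $\Gamma_t[x,y]=\gamma_tx_1y_1e_r$. So $J=\mathbb I-\beta e_re_1^\intercal$ and $Z=F$.

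To make the coefficients bounded, let $\chi$ be smooth, compactly supported, and equal to the identity on a large interval. We apply it coordinatewise. In cases (ii) and (iii), replace $\theta$ by $\chi(\theta)$. In case (i), replace $\gamma$ by $\chi(\gamma)$, and then $\theta+\beta e_1$ by $\chi(\theta+\beta e_1)$.

For large $K$, the modified models satisfy the relevant assumption. They coincide with the original ones with probability at least $0.99$. It suffices to show that $\mathbb P(\mathcal D(\hat Z,F)\ge\kappa\varrho_n)\ge0.4$ in the unmodified experiment.

**2) Hiding a perturbation.** Suppose there are processes $S$ and $\pi$, determined by $U$ and starting at zero, with the following properties.

(a) Given $U$, a translation of the variables that define $Q$ turns $Q$ into $Q+\epsilon S$. The squared Hellinger distance between their original and translated laws has mean at most $C\epsilon^2$.

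(b) We have

$$\pi_t-\pi_u=\mathcal O\left(\tau^\alpha|t-u|^{1/2}+\rho|t-u|\right),\qquad\Delta_iS-\pi_{t_{i-1}}^\intercal\Delta_iU=\mathcal O(\tau^\alpha\Delta).$$

(c) At the sampling times nearest to $j/(r+2)$, $1\le j\le r+2$, form the square matrix with rows $(1,F_t^\intercal,S_t/\varrho_n)$. For large $n$, its smallest singular value exceeds a positive constant with probability at least $0.9$.

Let $\vartheta$ be the linear interpolation of $\pi$ on the dyadic grid of mesh $2^{-N}\in(\tau/2,\tau]$. Expand it in the basis that defines $\theta$. By (b), the expected sum of its squared coefficients is at most

$$C+C\sum_{l<N}2^{l(1+2\alpha)}\left(\tau^{2\alpha}2^{-l}+\rho^22^{-2l}\right)\le C.$$

Also, $\vartheta_{t_i}-\pi_{t_{i-1}}=\mathcal O(\tau^{\alpha+1/2})$ and $\vartheta'=\mathcal O(\tau^{\alpha-1/2})$. Defining the next integral pathwise by parts, we get

$$m_i:=\Delta_iS-\int_{t_{i-1}}^{t_i}\vartheta_t^\intercal dU_t=\mathcal O(\tau^{\alpha+1/2}\Delta^{1/2}).$$

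Let $m$ be the piecewise linear path from zero with increments $m_i$. Its squared Cameron–Martin norm is $\sum_im_i^2/\Delta$, which has mean $O(n\tau^{2\alpha+1})=O(1)$.

Now translate $(Q,\theta,W)$ to $(Q+\epsilon S,\theta-\epsilon\vartheta,W-\epsilon m)$. This changes only finitely many terms of the series for $\int\theta^\intercal dU$. At the sampling times, $X$ is unchanged and $F$ becomes $F'=F-\epsilon Se_r$.

Conditioning on $U$ shows that the joint law changes by at most $C\epsilon$ in total variation. Fix $\epsilon$ so that this is at most $0.1$. If $p=\mathbb P(\mathcal D(\hat Z,F)\ge\kappa\varrho_n)$, the corresponding probability for $F'$ is then at most $p+0.1$.

If both losses are below $\kappa\varrho_n$, all $r+2$ columns of the matrix in (c) lie within $C\kappa/\epsilon$ of one space of dimension at most $r+1$. That space is spanned by the constant and the coordinates of $\hat Z$. For small $\kappa$, this is incompatible with the event in (c). Hence $2p+0.1\ge0.9$, so $p\ge0.4$.

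It remains to construct $S$ and $\pi$. For (c), we use the process

$$H_t=\int_0^t(U_t^1-U_v^1)dv=\int_0^tv\,dU_v^1.$$

The values of $(F,H)$ at distinct positive times have a joint density. The matrix with rows $(1,F_t^\intercal,H_t)$ is therefore almost surely invertible, and its limiting law does not depend on $n$.

**3) Case (i).** We may take $\varrho_n=\rho\asymp h$. Let $\Lambda_j$ be the hat function of height one on $[jh^2,(j+1)h^2]$, and put $\zeta_j=\int\Lambda_jdU^1$. These variables are independent normals with variance $h^2/3$.

Translate $\gamma$ by $\epsilon\tilde\gamma$, where $\tilde\gamma=3\rho\sum_j\zeta_j\Lambda_j$. Since $\mathrm E\int(\tilde\gamma')^2dt=12\rho^2/h^2$, (a) holds with

$$S_t=3\rho\sum_j\zeta_j\int_0^t\left(\int_0^u\Lambda_jdU^1\right)\circ dU_u^1.$$

Take $\pi_t=3\rho e_1\sum_j\zeta_j\int_0^t\Lambda_jdU^1$. Property (b) follows from $\zeta_j=\mathcal O(h)$ and $\rho h\asymp\tau^\alpha$.

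If block $j$ ends before $t$, its double integral equals

$$\frac12\int(U_t^1-U_v^1)^2d\Lambda_j(v)=\zeta_j(U_t^1-U^1_{jh^2})+\mathcal O(h^2).$$

Therefore

$$S_t/\rho=3\sum_{(j+1)h^2\le t}\zeta_j^2(U_t^1-U_{jh^2}^1)+\mathcal O(h).$$

By the law of large numbers, the measure with mass $3\zeta_j^2$ at $jh^2$ converges to Lebesgue measure. So $S_t/\rho\to H_t$ in probability, which gives (c).

**4) Case (iii).** Let $\xi$ have a density on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$. Translating $\xi$ by $v$ changes its law by a squared Hellinger distance of at most $Cv^2$. Take

$$\phi(x)=\xi(1-\cos x_1),\qquad S=\tau^\alpha(1-\cos U^1),\qquad\pi=\tau^\alpha e_1\sin U^1.$$

Properties (a) and (b) are immediate. The determinant in (c) is a nonzero analytic function of variables that have a joint density, so (c) holds.

**5) Case (ii).** The perturbation must now be a smooth function of $U_t$. We bend the link at times when the past and the future of $U$ stay apart, and join the pieces by partitions of unity, as in Whitney (1934).

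*Good times.* Fix a small $\iota>0$ and a large $D$. Call $v_j=jh^2\in(0,1)$ *good* if, for all $0\le t\le v_j\le t'\le1$ and with $x=(t'-t)/h^2$,

$$\|U_{t'}-U_t\|\le Dh(1+x)^{1/2+\iota},\qquad\|U_{t'}-U_t\|\ge hx^{1/2-\iota}\ \text{ whenever }x\ge D.\tag{A.5}$$

We show that the probability of being good tends to one as $D\to\infty$, uniformly in $j$ and $n$. For the first inequality, this follows from scaling and the law of the iterated logarithm.

For the second, consider lags $t'-t\in[T,2T]$ and let $0<\delta<1$. Cover $[v_j-2T,v_j+2T]$ by intervals of length $\delta^2T/4$. There are $O(\delta^{-4})$ relevant pairs of intervals, each separated by a gap of at least $T/2$. The increment across the gap has density at most $CT^{-(r-1)/2}$ and is independent of the oscillations on the two intervals.

So $\|U_{t'}-U_t\|\le\delta\sqrt T$ occurs for some such $t,t'$ with probability at most $C\delta^{r-5}$. Take $T=2^ih^2$ and $\delta=\sqrt2\,2^{-i\iota}$, and sum over $2^i\ge D/2$. Since $r\ge6$, the total is at most $CD^{-\iota}$.

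*Local affine functions.* From now on, constants may depend on $D$. Define

$$P_t(y)=\rho h^2\sum_{v_j\le t,\ v_j\text{ good}}(y_1-U^1_{v_j}).$$

Suppose $h\le\ell\le1$, $t<t'$ and $\|U_t-U_{t'}\|\le C\ell$. We claim that, within distance $C\ell$ of $U_t$,

$$|P_t-P_{t'}|+\ell\|\nabla(P_t-P_{t'})\|\le C\rho\ell^3(\ell/h)^{(s-2)/4}.\tag{A.6}$$

If no good time lies in $(t,t']$, the left side is zero. Otherwise, the second part of (A.5) gives $1+x\le C(\ell/h)^{2/(1-2\iota)}$. There are at most $1+x$ good times in the interval. At each of them, $U$ is within $Dh(1+x)^{1/2+\iota}$ of $U_t$. The left side is therefore at most $C\rho h^3(\ell/h)^{(3+2\iota)/(1-2\iota)}$. This gives (A.6) if $\iota$ is small enough in terms of $s$.

*The random link.* Let $\psi\ge0$ be smooth and supported in $(-1,1)^{r-1}$, with integer translates that sum to one. For dyadic $\ell$ and $z\in\mathbb Z^{r-1}$, put $\psi_{\ell z}(y)=\psi(y/\ell-z)$. Define

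$$\phi(y)=\sum_{h\le\ell\le1}a_\ell\sum_{z,z'}\psi_{\ell z}(y)\psi_{2\ell,z'}(y)\left(\xi_{\ell zz'}+\xi'_{\ell zz'}(y_1/\ell-z_1)\right),$$

where $a_\ell=\ell^s(h/\ell)^{(s-2)/2}$. The inner sum is over pairs with overlapping supports, and the coefficients are independent copies of $\xi$. Scale $\ell$ contributes at most $C(h/\ell)^{(s-2)/2}$ to the $C^s$ norm, so $\|\phi\|_{C^s}\le C$.

*The perturbation.* Call $(\ell,z)$ *visited* if $U$ comes within sup-norm distance $2\ell$ of $\ell z$. Let $P^{\ell z}=P_t$ at the first such time $t$, except that $P^{2,z}=0$. Put

$$w=\sum_{h\le\ell\le1}\ \sum_{(\ell,z),(2\ell,z')\text{ visited}}\psi_{\ell z}\psi_{2\ell,z'}\left(P^{\ell z}-P^{2\ell,z'}\right),$$

and take $S_t=w(U_t)$ and $\pi_t=\nabla w(U_t)$.

The function $w$ has the same form as $\phi$. Since $a_\ell\asymp\rho\ell^2(\ell/h)^{(s-2)/2}$, (A.6) bounds its coefficients at scale $\ell<1$ by $C\ell(h/\ell)^{(s-2)/4}$. Splitting time into intervals of length $\ell^2$ shows that the expected number of visited sites at this scale is at most $C\ell^{-2}$. At $\ell=1$, the coefficients and their number are bounded by powers of $1+\sup\|U\|$.

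The sum of all squared coefficients therefore has bounded mean. Squared Hellinger distances are subadditive over independent variables, so (a) holds.

Within distance $h$ of the path, every bump that does not vanish is visited. There the sum telescopes to $w=\sum_z\psi_{hz}P^{hz}$. In particular, $w$ vanishes near $U_0$, so $S_0=0$ and $\pi_0=0$. By (A.6), on the ball of radius $h$ around $U_t$,

$$\|D^j(w-P_t)\|\le C\rho h^{3-j},\qquad j=0,1,2.\tag{A.7}$$

Use $j=2$ if $\|U_t-U_u\|\le h$. Otherwise use $j=1$, together with $\|\nabla P_t-\nabla P_u\|\le\rho(|t-u|+h^2)$. In both cases,

$$\|\pi_t-\pi_u\|\le C\rho h\|U_t-U_u\|+\rho|t-u|.$$

If $\|\Delta_iU\|\le h$, (A.7) also bounds $|\Delta_iS-\pi_{t_{i-1}}^\intercal\Delta_iU|$ by $C\rho h\|\Delta_iU\|^2$. The opposite event has probability smaller than any power of $1/n$, and $S$ and $\pi$ are $\mathcal O(1)$. This proves (b).

Finally, (A.7) with $j=0$ gives

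$$\sup_t|S_t/\rho-H_t|\le2\sup_t\|U_t\|\cdot h^2\,\#\{j:v_j\text{ is not good}\}+o_p(1).$$

The expected fraction of times that are not good can be made arbitrarily small by taking $D$ large. So (c) holds for a sufficiently large fixed $D$. Choosing $\epsilon$ and $\kappa$ afterwards, as in Step 2, completes the proof. ∎
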